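\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}[2]{D_{KL}(#1\parallel #2)}

\begin{document}

\title{A Short Proof of Optimal and Efficient Learning\\ of Markov $k$-Tree Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding et al.\ (2018) extended the theorem of Chow and Liu from trees to $k$-trees. A spanning $k$-tree of maximum total mutual information loses the least information, and the best $k$-tree containing a prescribed Hamiltonian path can be found in time $O(n^{k+1})$ for fixed $k$. We derive both statements from one elementary fact: when an initial segment of a $k$-tree is deleted, each remaining component is attached exactly to the parents of its first vertex. The algorithm is a single recurrence with a single side condition, and it meets the time bound with no subsequent speed-up. The same recurrence handles arbitrary scores and every bounded branching-friendly class of prescribed subgraphs.
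\end{abstract}

\section{Introduction}

A joint distribution $P$ of many random variables is usually too large to estimate or store, so one approximates it by a Markov network on a sparse graph. One must then determine which graph loses the least information, and how quickly that graph can be found. For trees, Chow and Liu \cite{CL} answered both questions with a maximum spanning tree. For tree width at most $k$, Malvestuto \cite{Mal} proposed local search. Srebro \cite{Sre} expressed the loss through weights on all cliques and proved that minimizing it is NP-hard even for $k=2$.

Ding et al.\ \cite{Ding18} state two main results. The first (their Theorem~3) identifies the optimal $k$-tree as the one that maximizes the total mutual information between the variables and their parent sets. The second (their Theorem~6) finds the optimum in time $O(n^{k+1})$ when the $k$-tree must contain the \emph{backbone} path $1,2,\dots,n$. The backbone problem goes back to Samad \cite{Sam} and to work on RNA structure \cite{Ding14}. Dastjerdi and Cai \cite{DC} have since studied other prescribed subgraphs.

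In this paper we prove both results, along with the more general algorithmic statement in \cite[Lemma~2]{Ding18}. Three parts of the earlier argument become unnecessary.
\begin{enumerate}
\item \emph{The two-stage algorithm.} The recurrences in \cite{Ding14,Ding18} exchange one vertex of a $(k+1)$-clique and take time $O(n^{k+2})$. Both papers refer elsewhere for a more involved version on $k$-cliques. We add a vertex to a $k$-clique and distribute the remaining vertices among all $k+1$ faces at once, which gives $O(n^{k+1})$ directly.
\item \emph{The backbone bookkeeping.} We need no analysis of how a backbone $k$-tree branches, and no rules for updating permission bits or interval lists. One condition, $N_H(U)\subseteq S$, both retains the prescribed edges and limits the number of subproblems.
\item \emph{The induction on pairs of creation orders.} The model does not depend on the creation order because it is the unique minimizer in a problem that mentions no order. The same fact gives optimality among all networks of tree width at most $k$.
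\end{enumerate}

The ingredients are classical. Lemma~\ref{first} is a form of the path argument for elimination orders \cite{RTL}. Theorem~\ref{loss}(a) is the calculation of Chow and Liu, which we only restate, and Theorem~\ref{loss}(b) is the known projection property of decomposable models \cite{Lau,Sre}. Dynamic programming over separators and their components comes from Arnborg, Corneil and Proskurowski \cite{ACP}. Subproblems consisting of a separator and a set of remaining vertices appear in the exponential-time algorithm of \cite{KNK}. Splitting a rooted $k$-tree along faces is familiar from enumeration \cite{DHBS}, and indexing by $k$-cliques and intervals is suggested in \cite{Ding14}. Our contribution is the short, complete proof assembled from these ideas; it assumes none of the cited results. The comparison above is with \cite{Ding14,Ding18}, and we have not made a step-by-step comparison with \cite{DC,Sam}.

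Section~2 sets up the model and proves the basic lemma. Section~3 treats information loss and Section~4 gives the algorithm. Appendix~A contains the additional details needed for subgraphs other than the backbone.

\section{Markov $k$-Tree Model}

Fix $k\ge1$ and let $V=\{1,\dots,n\}$ with $n>k$. For a graph $G$ and a vertex set $U$, let $G[U]$ be the induced subgraph, and let $N_G(U)$ be the set of vertices outside $U$ with a neighbor in $U$.

\subsection{$k$-Trees and Creation Orders}

\begin{definition}\rm
A \emph{$k$-tree grown from $S$} is obtained from a clique $S$ of $k$ vertices by repeatedly adding a vertex and joining it to a $k$-clique already present. A \emph{creation order} lists $S$ first and then the other vertices as they were added. The \emph{parent set} $\pi(v)$ consists of the neighbors of $v$ that precede it. A graph has \emph{tree width} at most $k$ if it is a subgraph of a $k$-tree.
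\end{definition}

Thus $\pi(v)$ is always a clique, and $|\pi(v)|=k$ for $v\notin S$.

\begin{lemma}\label{first}
Let $W$ be an initial segment of a creation order of a $k$-tree $G$. If $C$ is a component of $G-W$ and $u$ is the first vertex of $C$, then $N_G(C)=\pi(u)$.
\end{lemma}

\begin{proof}
The parents of $u$ precede $u$, so they lie outside $C$ and belong to $N_G(C)$. Conversely, let $w\in N_G(C)\subseteq W$, and take a shortest path from $w$ to $u$ in $G[C\cup\{w\}]$. If the path had interior vertices, its latest vertex would be one of them. The two path neighbors of that vertex would be its parents, hence adjacent, and the path could be shortened. So $w$ is adjacent to $u$, and $w\in\pi(u)$.
\end{proof}

The next standard fact is used only for the extensions in Sections~3.2 and~4.3.

\begin{lemma}\label{complete}
Let $G$ be a $k$-tree with a creation order, and let $A$ be a set of at least $k$ of its vertices. Then $G[A]$ is contained in a $k$-tree on $A$ grown from the first $k$ vertices of $A$.
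\end{lemma}

\begin{proof}
Make these $k$ vertices a clique and add the rest of $A$ in order. When $v$ arrives, $\pi(v)\cap A$ is a clique of size at most $k$ in the $k$-tree built so far. Join $v$ to a $k$-clique containing it. One exists because a clique of a $k$-tree lies either in the initial clique or in the $(k+1)$-clique formed by its latest vertex and that vertex's parents.
\end{proof}

\subsection{Relative Entropy and Markov Networks}

Let $X_1,\dots,X_n$ have finite ranges and joint distribution $P$, not necessarily positive. Write $X_A=(X_v)_{v\in A}$. With $\mathbb E$ denoting expectation over $x\sim P$, the divergence and the mutual information are
\[
\KL{P}{Q}=\mathbb E\log\frac{P(x)}{Q(x)},\qquad
I(X_v;X_A)=\mathbb E\log\frac{P(x_v\mid x_A)}{P(x_v)}.
\]
By Gibbs' inequality, $\KL{P}{Q}\in[0,\infty]$, and it is $0$ only for $Q=P$. A conditional distribution given an event of probability zero may be chosen arbitrarily.

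\begin{definition}\rm
A distribution $Q$ is \emph{Markov for} a graph $G$ on $V$ if, for all disjoint $A,B,S$ such that $S$ separates $A$ from $B$ in $G$, the variables $X_A$ and $X_B$ are independent under $Q$ given $X_S$.
\end{definition}

A distribution that is a product of functions of cliques of $G$ is Markov for $G$. Indeed, no clique meets two components of $G-S$, so for fixed $x_S$ the product splits over these components.

\section{Model Optimization}

\subsection{Optimal Markov $k$-Trees}

For an acyclic orientation of a graph on $V$, with parent sets $\pi(v)$, define the distribution $P_\pi$ and the score $\Delta_\pi$ by
\[
P_\pi(x)=\prod_{v}P(x_v\mid x_{\pi(v)}),\qquad
\Delta_\pi=\sum_v I(X_v;X_{\pi(v)}).
\]
Let $c(P)=\mathbb E\log\bigl(P(x)/\prod_vP(x_v)\bigr)$, which depends on $P$ alone.

\begin{theorem}\label{loss}
\begin{enumerate}
\item[\rm(a)] For every acyclic orientation, $\KL{P}{P_\pi}=c(P)-\Delta_\pi$.
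\item[\rm(b)] If $\pi$ comes from a creation order of a $k$-tree $G$, then $P_\pi$ is the unique minimizer of $\KL{P}{Q}$ among the distributions $Q$ that are Markov for $G$.
\end{enumerate}
Consequently all creation orders of $G$ give the same distribution $P_G$ and the same score $\Delta_G$. In any family of $k$-trees on $V$, the loss $\KL{P}{P_G}$ is minimized exactly when $\Delta_G$ is maximized.
\end{theorem}

\begin{proof}
For (a), take expectations in
\[
\log\frac{P(x)}{P_\pi(x)}
=\log\frac{P(x)}{\prod_vP(x_v)}-\sum_v\log\frac{P(x_v\mid x_{\pi(v)})}{P(x_v)}.
\]

For (b), each $\pi(v)\cup\{v\}$ is a clique, so $P_\pi$ is Markov for $G$. Let $Q$ be Markov for $G$. Lemma~\ref{first}, with $W$ the set of predecessors of $v$, shows that $\pi(v)$ separates $v$ from its other predecessors. The chain rule therefore gives $Q(x)=\prod_vQ(x_v\mid x_{\pi(v)})$, and so
\[
\KL{P}{Q}=\KL{P}{P_\pi}+\sum_v\mathbb E\log\frac{P(x_v\mid x_{\pi(v)})}{Q(x_v\mid x_{\pi(v)})}.
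\]
Each summand is an average of divergences, so $P_\pi$ is a minimizer.

If $Q$ is also a minimizer, then its conditional at $v$ agrees with that of $P$ whenever $P(x_{\pi(v)})>0$. When $P_\pi(x)>0$, this inequality holds for every $v$ by induction along the order, since a nonempty $\pi(v)$ lies in $\pi(u)\cup\{u\}$ for its latest vertex $u$. Thus $Q=P_\pi$ on the support of $P_\pi$, and hence everywhere.
\end{proof}

Part (a) covers the arbitrary acyclic orientations in the wording of \cite[Theorem~3]{Ding18}. Independence of the orientation, however, requires creation orders. If $X_1,X_3$ are independent fair bits and $X_2$ is their parity, then $1\to2\leftarrow3$ scores one bit, while $1\to2\to3$ scores zero.

\subsection{Optimal Markov Networks of Tree Width $\le k$}

\begin{corollary}
Let $G^*$ maximize $\Delta_G$ over the $k$-trees on $V$. Then $P_{G^*}$ minimizes $\KL{P}{Q}$ over all $Q$ that are Markov for some graph on $V$ of tree width at most $k$. The same holds if all these graphs are required to contain a given subgraph.
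\end{corollary}

\begin{proof}
Let $Q$ be Markov for such a graph $F$. By Lemma~\ref{complete}, $F$ lies in a $k$-tree $G$ on $V$. Separation in $G$ implies separation in $F$, so $Q$ is Markov for $G$. Theorem~\ref{loss} gives $\KL{P}{Q}\ge\KL{P}{P_G}\ge\KL{P}{P_{G^*}}$.
\end{proof}

\section{Efficient Computation with Markov $k$-Trees}

Let $H$ be a graph on $V$, and let $f(v,A)$ be any real score, defined for $v\notin A$ and $|A|\le k$. The \emph{$H$-retaining problem} asks for a $k$-tree on $V$ containing $H$, together with a creation order, that maximizes $\sum_v f(v,\pi(v))$. By Theorem~\ref{loss}, topology learning is the case $f(v,A)=I(X_v;X_A)$. As is implicit in \cite{Ding18}, evaluations of $f$, arithmetic operations and table accesses have unit cost.

\subsection{The Recurrence}

\begin{definition}\rm
A \emph{block} is a pair $(S,U)$ of disjoint subsets of $V$ with $|S|=k$ and $N_H(U)\subseteq S$. A \emph{filling} of the block is a $k$-tree on $S\cup U$, grown from $S$, that contains $H[S\cup U]$. Its \emph{weight} is $\sum_{u\in U}f(u,\pi(u))$. Let $M(S,U)$ be the largest weight of a filling, or $-\infty$ if there is none.
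\end{definition}

We have $M(S,\emptyset)=0$, and the optimum of the $H$-retaining problem is
\begin{equation}\label{top}
\max_{|S|=k}\ \bigl\{f_0(S)+M(S,V\setminus S)\bigr\}.
\end{equation}
Here $f_0(S)$ is the score of the initial clique in the best of its $k!$ orders. (To follow the convention of \cite{Ding18}, use the increasing order instead.)

\begin{lemma}\label{rec}
For every block $(S,U)$ with $U\neq\emptyset$,
\begin{equation}\label{eq:rec}
M(S,U)=\max\Bigl\{f(v,S)+\sum_T M(T,U_T)\Bigr\}.
\end{equation}
The maximum is over $v\in U$ and over partitions of $U\setminus\{v\}$ into possibly empty sets $U_T$, one for each $k$-subset $T$ of $S\cup\{v\}$, such that every $(T,U_T)$ is a block. An empty maximum is $-\infty$.
\end{lemma}

\begin{proof}
Write $K=S\cup\{v\}$. Note that $S$ itself is one of the sets $T$.

($\ge$) Take $v$, such a partition, and a filling of each $(T,U_T)$. Join $v$ to $S$ and then grow these fillings one after another. The result is a $k$-tree grown from $S$, and its weight is $f(v,S)$ plus their weights. An edge of $H[S\cup U]$ either lies in the clique $K$ or has an end in some $U_T$. In the latter case it lies in $T\cup U_T$, and so belongs to that filling. Hence the result is a filling of $(S,U)$.

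($\le$) Take a filling $G$ of $(S,U)$ and let $v$ be the first vertex after $S$, so that $\pi(v)=S$. By Lemma~\ref{first}, the neighborhood of each component of $G-K$ is a $k$-subset of $K$. Let $U_T$ be the union of the components with neighborhood $T$. Every edge of $G$ with an end in $U_T$ lies in $T\cup U_T$. Therefore $G[T\cup U_T]$ is a $k$-tree grown from $T$, in which the vertices of $U_T$ keep their parent sets.

An edge of $H$ with an end in $U_T$ lies in $S\cup U$, because $(S,U)$ is a block. It is thus an edge of $G$, and so lies in $T\cup U_T$. Hence $(T,U_T)$ is a block and $G[T\cup U_T]$ is a filling of it. The weight of $G$ is therefore at most $f(v,S)+\sum_TM(T,U_T)$.
\end{proof}

\subsection{Learning Optimal Markov Backbone $k$-Trees}

\begin{theorem}\label{backbone}
Let $H$ be the path $1,2,\dots,n$. For each fixed $k\ge1$, the $H$-retaining problem can be solved in time $O(n^{k+1})$ and space $O(n^k)$. In particular, a Markov backbone $k$-tree of minimum information loss can be found within these bounds.
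\end{theorem}

\begin{proof}
In a block $(S,U)$, the set $U$ is a union of components of $H-S$, and these are at most $k+1$ intervals. So there are at most $2^{k+1}\binom nk$ blocks.

In \eqref{eq:rec} there are at most $n$ choices of $v$. Each $U_T$ must be a union of components of $H-(S\cup\{v\})$, and these are at most $k+2$ intervals. So there are at most $(k+1)^{k+2}$ partitions to try. Each is tested and evaluated in constant time from the endpoints of the intervals.

Since $|U_T|<|U|$, recursion with a table of computed values evaluates \eqref{eq:rec} and \eqref{top} within the stated bounds. Following the maximizing choices gives an optimal $k$-tree and its creation order. The last assertion follows from Theorem~\ref{loss}.
\end{proof}

\subsection{Other Retained Subgraphs}

Following \cite{Ding18}, call a class of graphs \emph{bounded branching-friendly} if there is a constant $b$ with this property: whenever a $k$-tree $G$ has a spanning subgraph in the class, $G-K$ has at most $b$ components for every $(k+1)$-clique $K$ of $G$. For example, the connected graphs of maximum degree at most $d$ form such a class, with $b=(k+1)d$.

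\begin{theorem}\label{general}
For each fixed $k\ge1$ and each bounded branching-friendly class, the $H$-retaining problem for $H$ in the class can be solved, or found infeasible, in time $O(n^{k+1})$.
\end{theorem}

The algorithm is again \eqref{eq:rec}, with components in place of intervals. Appendix~A gives the proof.

\section{Concluding Remarks}

Both main results come from Lemma~\ref{first}. Deleting the predecessors of a vertex gives the factorization of a Markov $k$-tree, and deleting the first $k+1$ vertices gives the recurrence. The recurrence is correct for every retained graph $H$. The backbone is used only to count subproblems, through the fact that deleting $k$ vertices from a path leaves at most $k+1$ pieces.

\section*{Appendix A}

\begin{proof}[Proof of Theorem~\ref{general}]
Call a $k$-set $S$ \emph{good} if $H-S$ has at most $b+1$ components.

\medskip\noindent
\emph{Every $k$-clique $S$ of a $k$-tree $G\supseteq H$ on $V$ is good.}
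We first recall why a $k$-tree can be grown from any of its $k$-cliques $S$. Use induction on the number of vertices, the case of $k$ vertices being trivial. Let $z$ be the last vertex of a creation order. If $z\notin S$, grow $G-z$ from $S$ and then add $z$. If $z\in S$, join the single vertex of $\pi(z)\setminus S$ to $S$, and continue by growing $G-z$ from $\pi(z)$.

Now grow $G$ from $S$, and let $C_1,\dots,C_m$ be the components of $H-S$. By Lemma~\ref{complete}, each $G[S\cup C_i]$ lies in a $k$-tree on $S\cup C_i$ grown from $S$. Their union is a $k$-tree that contains $H$ and has no edge between different $C_i$. Deleting its first $k+1$ vertices, which form a clique, leaves at least $m-1$ components. Hence $m\le b+1$.

\medskip\noindent
\emph{Restriction to good sets.}
Evaluate \eqref{top} and \eqref{eq:rec} using only good sets $S$ and $T$. By the first half of the proof of Lemma~\ref{rec}, every finite value obtained for a block is the weight of a filling. The second half, applied recursively to an optimal $G$, uses only sets $S$ and $T$ that are cliques of $G$, and these are good. So the optimum is unchanged.

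\medskip\noindent
\emph{Running time.}
If $H$ has more than $kn$ edges, the problem is infeasible. Otherwise, for each $k$-set $S$, spend $O(n)$ time to label the vertices by their components in $H-S$ and to record the size and least vertex of each component. This takes $O(n^{k+1})$ time in total.

A good set has at most $2^{b+1}$ blocks, each stored as a list of components. Thus there are $O(n^{k+1})$ choices of $(S,U)$ and $v$, and for each there are $O(1)$ ways to select the blocks $(T,U_T)$. It remains to test in constant time whether the selected sets partition $U\setminus\{v\}$.

First check from the labels that no $U_T$ meets $K=S\cup\{v\}$. The listed components are then components of $H-K$. Any two of them are equal or disjoint, and each lies inside $U$ or is disjoint from it. They therefore partition $U\setminus\{v\}$ exactly when their least vertices are distinct members of $U$ and their sizes sum to $|U|-1$. This takes constant time to check.
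\end{proof}

\end{document}
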